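# Entropy of the feasible set and the complexity of monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many operator evaluations are needed to solve a monotone, $L$-Lipschitz variational inequality on a given bounded closed convex subset $\Omega$ of a Hilbert space. The standard bound on the residual after $n$ evaluations is $O(L\operatorname{diam}\Omega/n)$. We construct a projection and contraction method which, given $\Omega$ and $L$, uses $O(n)$ evaluations and replaces the diameter by the $n$th entropy number $\varepsilon_n(\Omega)$, with absolute constants and no logarithmic factor. If $\varepsilon_n(\Omega)\asymp n^{-\theta}$ with $\theta>1/2$, the resulting rate $n^{-1-\theta}$ is optimal among deterministic methods, and the threshold $1/2$ cannot be lowered. On the Hilbert cube $\{|u_i|\le 1/i\}$, the optimal deterministic rate is $n^{-3/2}$. Only evaluations of the operator are counted, not arithmetic operations.

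**MSC:** 47H05; 65K15; 90C60; 41A46

**Keywords:** Variational inequality problem; Projection and contraction method; Oracle complexity; Entropy numbers; Hilbert cube

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, bounded, closed and convex, and $A:\Omega\to H$. We write $VI(\Omega,A)$ for the set of points $p\in\Omega$ satisfying

$$\langle Ap,u-p\rangle\ge0,\quad\forall u\in\Omega.\tag{1.1}$$

The accuracy of $x\in\Omega$ is measured by the residual $\operatorname{res}_A(x)=\operatorname{dist}(0,Ax+N_\Omega(x))$, where $N_\Omega$ is the normal cone. It dominates $\|x-P_\Omega(x-\tau Ax)\|/\tau$ for every $\tau>0$.

Classical methods for (1.1) include those of Korpelevich [1] and Tseng [2], and the projection and contraction method of He [3] and Sun [4]. At a point $w$, the last of these computes

$$y=P_\Omega(w-\tau Aw),\qquad d=w-y-\tau(Aw-Ay),\tag{1.2}$$

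and moves along $-d$.

In 2021, Tian and Xu [5] combined (1.2) with inertia and a Mann-type step to obtain strong convergence for pseudomonotone operators. Their infinite-dimensional model problem [5, Example 2.3] is posed on the Hilbert cube

$$Q=\{u\in l_2:|u_i|\le1/i,\ \forall i\ge1\}.\tag{1.3}$$

They use its compactness only to check weak continuity. This suggests a quantitative question: *does the compactness of $Q$ make the problem easier to solve, and by how much?* We answer it for monotone Lipschitz operators, the class used in all the experiments of [5].

For this class, anchored methods reach a residual $O(L\operatorname{diam}\Omega/N)$ after $N$ evaluations; see [6–8] and, for recent developments, [9, 10]. This order is optimal on balls of large dimension [6, 7, 11]. To our knowledge it is also the best published bound that applies to $Q$. Cutting plane methods [12] converge linearly in fixed dimension, but truncating $Q$ to $m$ coordinates displaces its points by as much as a multiple of $m^{-1/2}$. The possible benefit of a feasible set much smaller than a ball was raised for convex minimization by Guzmán [13]. Loginov et al. [14] study such mismatched geometries and also treat the weak gap of monotone operators.

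Let $R_N(\Omega)$ be the best residual that a deterministic method can guarantee with $N$ evaluations of a monotone $1$-Lipschitz operator. Let $\varepsilon_n(\Omega)$ be the infimum of the radii for which $2^n$ balls cover $\Omega$. Our main result, Theorem 3.5, gives an absolute constant $C$ such that

$$R_{Cn}(\Omega)\le C\,\frac{\varepsilon_n(\Omega)}{n}\quad\text{for every }\Omega\text{ and every }n\ge1.\tag{1.4}$$

We also prove the following.

- If $\varepsilon_n(\Omega)\asymp n^{-\theta}$ with $\theta>1/2$, then $R_N(\Omega)\asymp N^{-1-\theta}$ (Theorem 3.8).
- The cube (1.3), which has the borderline exponent $\theta=1/2$, satisfies $R_N(Q)\asymp N^{-3/2}$ (Example 4.1). Thus accuracy $\eta$ costs $\Theta(\eta^{-2/3})$ evaluations.
- For each $0<\theta<1/2$, there are two sets with $\varepsilon_n\asymp n^{-\theta}$ whose optimal rates differ polynomially (Example 4.3).

The method keeps the step (1.2), but takes it at a suitable center of the points not yet excluded. It needs to know $L$. Its constant is very large and its centers are expensive to compute, so (1.4) is a statement about oracle complexity.

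Several ingredients come from earlier work. The cuts are those of level methods [16], and Lemma 3.2 is an analogue of Grünbaum's inequality [15] for a variant of the Wills functional [17, 18]. Lemma 3.3 is related to the geometric lemma of Milman and Szarek [19], and we sum entropies over scales in the manner of Artstein, Milman and Szarek [20]. Recursive regularization is due to Allen-Zhu [21], and was applied to minimax problems in [22]. The lower bound uses a resisting oracle as in [11], together with a dimension reduction inspired by Milman and Pisier [23] and by Pisier's $K$-convexity estimate [24].

Section 2 collects definitions and known lemmas. Section 3 contains the algorithm and the general upper and lower bounds. Section 4 treats the examples.

## 2 Preliminaries

We use the following notation.

- $B(x,r)$ is the closed ball with center $x$ and radius $r$.
- $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all large $n$.
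- For a bounded set $K$ and a finite-dimensional subspace $F$, we put $w_F(K)=\mathbb E\sup_{u\in K}\langle\xi,u\rangle$, where $\xi$ is a standard Gaussian vector in $F$.

**Definition 2.1** An operator $G:\Omega\to H$ is $\sigma$-strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in\Omega$. It is monotone if this holds with $\sigma=0$.

**Definition 2.2** A deterministic method with $N$ evaluations chooses points $w_1,\dots,w_N\in\Omega$ and an output $w_{N+1}\in\Omega$. Each $w_t$ may depend arbitrarily on $\Omega$ and on $Aw_1,\dots,Aw_{t-1}$. We set

$$R_N(\Omega)=\inf_{\text{methods}}\ \sup_A\ \operatorname{res}_A(w_{N+1}),$$

where $A$ ranges over the monotone $1$-Lipschitz operators from $\Omega$ to $H$.

**Example 2.3** For $\beta>1/2$, let $Q_\beta=\{u\in l_2:|u_i|\le i^{-\beta},\ \forall i\}$, so that $Q=Q_1$. For $i\le m$, cover $[-i^{-\beta},i^{-\beta}]$ by $\lceil(m/i)^\beta\rceil$ intervals of half-length $m^{-\beta}$, and replace the other coordinates by zero. This covers $Q_\beta$ by at most $2^m(m^m/m!)^\beta\le(2e^\beta)^m$ balls of squared radius $m^{1-2\beta}+\sum_{i>m}i^{-2\beta}$. Hence

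$$\varepsilon_n(Q_\beta)=O(n^{1/2-\beta}).$$

**Lemma 2.4** ([25]) *If $G:\Omega\to H$ is monotone and Lipschitz, then $VI(\Omega,G)\ne\emptyset$. The solution is unique if $G$ is $\sigma$-strongly monotone with $\sigma>0$.*

**Lemma 2.5** (Prékopa [26]) *If $V:\mathbb R^m\times\mathbb R\to(-\infty,\infty]$ is convex, then $t\mapsto\int e^{-V(z,t)}dz$ is log-concave.*

**Lemma 2.6** (Sudakov, see [27]) *There is an absolute constant $c>0$ such that $w_F(K)\ge cs\sqrt{\ln k}$ whenever $K\subset F$ contains $k$ points at mutual distances at least $s$.*

**Lemma 2.7** (Milman, see [28]) *For each $\eta>0$ there is $c>0$ with the following property. If $f$ is $1$-Lipschitz on the unit sphere of $\mathbb R^m$ and $1\le k\le cm$, then $f$ is within $\eta$ of its mean on the unit sphere of some $k$-dimensional subspace.*

**Lemma 2.8** (Hermite expansion, see [24]) *Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $v:\mathbb R^m\to\mathbb R^m$ be bounded and measurable. In Gaussian $L^2$ there is an orthogonal expansion $v=\sum_{l\ge0}v_l$, with $v_1(z)=\mathbb E[v(\xi)\xi^T]z$, such that*

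$$U_tv(z):=\mathbb E\,v\big(tz+\sqrt{1-t^2}\,\xi'\big)=\sum_{l\ge0}t^lv_l(z),\quad0\le t\le1.$$

**Lemma 2.9** ([29]) *If $S\subset H$ and $\varepsilon_n(S)=O(n^{-\theta})$ with $0<\theta<1/2$, then $\varepsilon_n(\overline{\operatorname{conv}}\,S)=O(n^{-\theta})$.*

## 3 Main results

We first define the center at which (1.2) is applied. Fix $\delta>0$, a subspace $E$ of finite dimension $m\ge1$, and a nonempty compact convex set $P\subset E$. For a bounded closed convex set $M\subset H$ and $z\in E$, put

$$V_M(z)=\inf_{v\in P,\ u\in M}\frac{\|z-v\|^2+\|v-u\|^2}{2\delta^2},\qquad Z(M)=(2\pi\delta^2)^{-m/2}\int_Ee^{-V_M(z)}dz.$$

The functional $Z$ is monotone under inclusion, and $Z(\emptyset)=0$.

If $M\neq\emptyset$, the minimizer $(v_M(z),u_M(z))$ is the projection of $(z,z)$ onto $P\times M$ in the Hilbert norm $(\|v\|^2+\|v-u\|^2)^{1/2}$. It is therefore unique and continuous in $z$. Let $X$ have density proportional to $e^{-V_M}$ on $E$. The *center* of $M$ is

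$$c(M)=\mathbb E\,u_M(X)\in M.$$

The first algorithm reduces the distance to the solution of a strongly monotone problem from $r$ to $r'$.

**Algorithm 1** Given $G:\Omega\to H$, $x\in\Omega$, $\sigma>0$, $r'>0$ and $0<s\le r$.

**Step 1:** Let $M_0=\Omega\cap B(x,r)$. Choose a maximal subset $T\ni x$ of $M_0$ whose mutual distances exceed $s$; it will be finite in our applications. Put $D=r'\sqrt{\sigma/8}$. Define centers using $P=\operatorname{conv}T$, $\delta=D/6$ and any nonzero finite-dimensional subspace $E\supset T$.

**Step 2:** For $k=0,1,\dots$, as long as $M_k\ne\emptyset$, compute

$$\begin{cases}w_k=c(M_k),\\ y_k=P_\Omega(w_k-\frac14Gw_k),\\ d_k=w_k-y_k-\frac14(Gw_k-Gy_k),\\ M_{k+1}=\{u\in M_k:\langle d_k,y_k-u\rangle\ge D^2/2\}.\end{cases}\tag{3.1}$$

**Step 3:** Return the point nearest to $x$ among all $x'\in M_0$ satisfying

$$\langle d_k,y_k-x'\rangle\ge\tfrac\sigma4\|y_k-x'\|^2\quad\text{for every computed }k.\tag{3.2}$$

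The second algorithm calls the first at a sequence of scales. It is written for $L=1$ and for a set $\Omega$ covered by $2^n$ balls of radius $1$.

**Algorithm 2** Let $J=\lfloor\log_2n\rfloor$, $r_0=2^{48}$, and

$$\begin{aligned}&r_j=r_0^{(4/3)^j},&&s_j=r_j^{1/8},&&\sigma_j=r_j^{-9/8}/n&&(j\ge1),\\&r_j=4^jr_0,&&s_j=r_j,&&\sigma_j=2^{-j}/(4n)&&(j\le0).\end{aligned}$$

**Step 1:** Choose $x_n\in\Omega$ and set $A_{n+1}=A$.

**Step 2:** For $j=n,n-1,\dots,-J$, set $A_ju=A_{j+1}u+\sigma_j(u-x_j)$. Let $x_{j-1}$ be the output of Algorithm 1 with

$$(G,x,\sigma,r',s,r)=(A_j,x_j,\sigma_j,r_{j-1},s_j,r_j).$$

**Step 3:** With $w=x_{-J-1}$, return $y=P_\Omega(w-\frac14A_{-J}w)$.

The analysis rests on four lemmas.

**Lemma 3.1** *Let $G$ be $2$-Lipschitz and $\sigma$-strongly monotone with $\sigma\ge0$, and let $p\in VI(\Omega,G)$. Compute $y,d$ from $w\in\Omega$ as in (3.1). Then*

(i) *$4d\in Gy+N_\Omega(y)$ and $\langle d,y-p\rangle\ge\frac\sigma4\|y-p\|^2$;*

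(ii) *$\langle d,y-u\rangle\ge D^2/2$ implies $\langle d,w-u\rangle\ge D\|d\|$;*

(iii) *$\|w-y\|\le2\|d\|\le4\|w-p\|$.*

*Proof* We have $d-\frac14Gy=w-\frac14Gw-y\in N_\Omega(y)$. Hence $4\langle d,y-p\rangle\ge\langle Gy,y-p\rangle\ge\sigma\|y-p\|^2$, which proves (i).

Since $\|w-y-d\|\le\frac12\|w-y\|$, we have $\|w-y\|\le2\|d\|$ and

$$\langle d,w-y\rangle\ge\tfrac12\|d\|^2.$$

Adding this to the hypothesis of (ii) gives $\langle d,w-u\rangle\ge\frac12(D^2+\|d\|^2)\ge D\|d\|$. Adding it to (i) gives $\langle d,w-p\rangle\ge\frac12\|d\|^2$, and (iii) follows. □

**Lemma 3.2** *Let $M$ be nonempty, bounded, closed and convex, let $\|g\|=1$, and put $M^+=\{u\in M:\langle g,u-c(M)\rangle\ge6\delta\}$. Then $Z(M^+)\le\frac34Z(M)$.*

*Proof* Put $M(t)=\{u\in M:\langle g,u-c(M)\rangle\le t\}$ and $\phi(t)=Z(M(t))/Z(M)$. The function $(z,t)\mapsto V_{M(t)}(z)$ is a partial infimum of a convex function over a convex set, so it is convex. By Lemma 2.5, $\phi$ is log-concave.

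Let $Y=\langle g,u_M(X)-c(M)\rangle$, which is bounded and has mean zero. Let $\Phi$ be its distribution function. On the event $Y\le t$ we have $V_{M(t)}(X)=V_M(X)$, and hence $\phi\ge\Phi$. Also $\mathbb P(\Phi(Y)\le a)\le a$ for $0<a<1$. By Jensen's inequality,

$$\ln\phi(0)\ge\mathbb E\ln\phi(Y)\ge\mathbb E\ln\Phi(Y)\ge\int_0^1\ln a\,da=-1.\tag{3.3}$$

Next, the projection inequality and the estimate $\|v\|^2+\|v-u\|^2\ge\frac12\|u\|^2$ give

$$V_{M'}(z)\ge V_M(z)+\frac{\operatorname{dist}(u_M(z),M')^2}{4\delta^2}$$

for every closed convex $M'\subset M$. For each $z$, the point $u_M(z)$ is at distance at least $3\delta$ from one of $M(0)$ and $M^+$. Therefore

$$Z(M(0))+Z(M^+)\le(1+e^{-9/4})Z(M).$$

By (3.3), $Z(M^+)/Z(M)\le1+e^{-9/4}-e^{-1}<\frac34$. □

To bound $Z$, we use the Wills functional of a bounded set $S\subset E$:

$$W(S)=(2\pi\delta^2)^{-m/2}\int_Ee^{-\operatorname{dist}(z,S)^2/(2\delta^2)}dz=\mathbb E\exp\sup_{v\in S}\Big(\frac{\langle\xi,v\rangle}\delta-\frac{\|v\|^2}{2\delta^2}\Big).$$

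It is monotone, subadditive under unions, invariant under translations in $E$, and equal to $1$ on singletons. Directly from the definitions,

$$e^{-\operatorname{dist}(P,M)^2/(2\delta^2)}\le Z(M)\le W(P)\qquad(M\ne\emptyset).\tag{3.4}$$

**Lemma 3.3** *Let $T\subset E\cap B(x,r)$ be finite and nonempty, and let $P=\operatorname{conv}T$. Denote by $T^{(k)}$ the set of averages of $k$ points of $T$, with repetitions allowed.*

(i) *$W(P)\le e^{r^2/(2k\delta^2)}W(T^{(k)})$.*

(ii) *If every point of $P$ is within $s$ of $T$, where $0<s\le r$, and $\ell=\lceil2\log_2(r/s)\rceil$, then*

$$\ln W(P)\le3\ln|T|+\frac{(\ell^2+1)s^2}{2\delta^2}.$$

*Proof* (i) We use Maurey's sampling argument. Given $v\in P$, let $\bar v$ be the average of $k$ independent $T$-valued random points with mean $v$. Then $\mathbb E\|z-\bar v\|^2\le\|z-v\|^2+r^2/k$. Thus $\operatorname{dist}(z,T^{(k)})^2\le\operatorname{dist}(z,P)^2+r^2/k$, which proves (i).

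(ii) For $t,t'\in T$, choose $\pi(t,t')\in T$ within $s$ of $(t+t')/2$. Let $S$ be the convex hull of the vectors $(t+t')/2-\pi(t,t')$. There are at most $|T|^2$ of these, each of norm at most $s$.

Since $\frac12(T+T)\subset T+S$ and $S$ is convex, induction gives $T^{(2^i)}\subset T+iS$. As $r^2/2^\ell\le s^2$, part (i) yields

$$W(P)\le e^{s^2/(2\delta^2)}\,|T|\,W(\ell S).$$

A linear functional attains its maximum on $S$ at one of the generating vectors. Bounding the maximum of the corresponding exponentials by their sum, we obtain

$$W(\ell S)\le\mathbb E\max_{v\in S}e^{\ell\langle\xi,v\rangle/\delta}\le|T|^2e^{\ell^2s^2/(2\delta^2)}.$$

This proves (ii). □

**Lemma 3.4** *Let $G$ be $2$-Lipschitz and $\sigma$-strongly monotone, with $\sigma>0$ and solution $p$. Suppose that $\|x-p\|\le r$ and that $T$ is finite. Put $\ell=\lceil2\log_2(r/s)\rceil$. Then Algorithm 1 performs at most*

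$$1+11\ln|T|+504\,\frac{(\ell^2+2)s^2}{\sigma r'^2}\tag{3.5}$$

*iterations, each with two evaluations, and its output satisfies $\|x'-x\|\le r$ and $\|x'-p\|\le r'$.*

*Proof* If $d_k=0$, then $M_{k+1}=\emptyset$. Otherwise Lemma 3.1(ii) and Lemma 3.2, with $g=-d_k/\|d_k\|$, give $Z(M_{k+1})\le\frac34Z(M_k)$.

By maximality of $T$, every point of $M_0$ is within $s$ of $T$. This applies to $P$ and to each $M_k$. If $M_k\ne\emptyset$, then (3.4) and Lemma 3.3(ii) imply

$$k\ln\tfrac43\le3\ln|T|+\frac{(\ell^2+2)s^2}{2\delta^2}.$$

Since $\delta^2=\sigma r'^2/288$ and $1/\ln\frac43<3.5$, we obtain (3.5).

The points of $M_0$ satisfying (3.2) form a closed convex set, which contains $p$ by Lemma 3.1(i). So $x'$ is well defined. The midpoint $u=(x'+p)/2\in M_0$ satisfies, for every $k$,

$$\langle d_k,y_k-u\rangle\ge\tfrac\sigma8\big(\|y_k-x'\|^2+\|y_k-p\|^2\big)\ge\tfrac\sigma{16}\|x'-p\|^2.$$

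The last set $M_k$ is empty, so $u$ is removed at some iteration. Hence $\frac\sigma{16}\|x'-p\|^2<D^2/2=\frac\sigma{16}r'^2$. □

**Theorem 3.5** *There is an absolute integer constant $C$ with the following property. Let $n\ge1$, and suppose that $\Omega$ is covered by $2^n$ balls of radius $\rho>0$. For every monotone $L$-Lipschitz operator $A:\Omega\to H$, Algorithm 2, after rescaling, evaluates $A$ at no more than $Cn$ points of $\Omega$ and returns $y\in\Omega$ with*

$$\operatorname{res}_A(y)\le CL\rho/n.$$

*In particular, (1.4) holds.*

*Proof* Replacing $A$ by $u\mapsto A(\rho u)/(L\rho)$ on $\Omega/\rho$, we may assume that $L=\rho=1$. Covering a segment of $\Omega$ shows that $\operatorname{diam}\Omega\le2^{n+1}$. The parameters satisfy

$$\log_2r_j\ge48+16j\quad(j\ge0),\qquad r_{j-1}\le r_j/4,\qquad\sum_{j=-J}^n\sigma_j\le1.\tag{3.6}$$

Thus $A_j$ is $2$-Lipschitz and $\sigma_j$-strongly monotone for $-J\le j\le n$. Choose $p_j\in VI(\Omega,A_j)$ for $-J\le j\le n+1$.

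Let $T_j$ be the set chosen at stage $j$. For $j\ge1$ it is finite, because $s_j>2$. For $j\le0$ it is $\{x_j\}$. We proceed in four claims.

**Claim 1.** *At every stage, $\|x_j-p_j\|\le r_j$, $\|x_{j-1}-x_j\|\le r_j$ and $\|x_{j-1}-p_j\|\le r_{j-1}$.*

By the definition of $p_j$ and by monotonicity,

$$\sigma_j\langle p_j-x_j,p_{j+1}-p_j\rangle\ge\langle A_{j+1}p_j,p_j-p_{j+1}\rangle\ge0.$$

Hence $\|x_j-p_j\|\le\|x_j-p_{j+1}\|$. Initially $\|x_n-p_{n+1}\|\le2^{n+1}\le r_n$. The claim follows from Lemma 3.4 by downward induction.

**Claim 2.** *The output satisfies $\operatorname{res}_A(y)\le11r_0/n$.*

Lemma 3.1 and Claim 1 give

$$\operatorname{res}_{A_{-J}}(y)\le8r_{-J-1}\le8r_0/n^2,\qquad\|y-x_{-J-1}\|\le r_{-J}.$$

Consequently $\|y-x_j\|\le r_{-J}+\sum_{i=-J}^jr_i\le3r_j$. Moreover,

$$\sum_{j=-J}^n\sigma_jr_j\le\frac1n\sum_{j\ge1}r_j^{-1/8}+\frac{r_0}{4n}\sum_{j\le0}2^j\le\frac{r_0}n.$$

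Since $Ay=A_{-J}y-\sum_j\sigma_j(y-x_j)$, the claim follows.

**Claim 3.** *We have $\sum_{j=1}^n\log_2|T_j|\le13n$.*

Fix a residue class $\mathcal I$ of $\{1,\dots,n\}$ modulo $13$. Put $\omega_j=r_j^{-1/16}$, so that $\sum_{j\ge1}\omega_j\le1/8$ by (3.6). With each tuple $(t_j)\in\prod_{j\in\mathcal I}T_j$ associate the point

$$\Big(1-\sum_{j\in\mathcal I}\omega_j\Big)x_n+\sum_{j\in\mathcal I}\omega_jt_j\in\Omega.$$

Take two different tuples, and let $j$ be the largest index at which they differ. For $i\in\mathcal I$ with $i<j$, we have $\operatorname{diam}T_i\le2r_i\le2r_j^{1/32}$, because $(3/4)^{13}<1/32$. The distance between the two associated points is therefore at least

$$\omega_js_j-2r_j^{1/32}\sum_{i\ge1}\omega_i\ge r_j^{1/16}-r_j^{1/32}\ge12.$$

No unit ball contains two of these points, so $\prod_{j\in\mathcal I}|T_j|\le2^n$. Taking logarithms and summing over the thirteen classes proves the claim.

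**Claim 4.** *The total number of evaluations is $O(n)$.*

We sum (3.5) over at most $2n$ stages. The first two terms contribute $O(n)$ by Claim 3. For $j\le0$ we have $\ell=0$ and

$$\frac{s_j^2}{\sigma_jr_{j-1}^2}=64n\,2^j.$$

For $j\ge1$ we have $\ell\le2\log_2r_j$ and

$$\frac{s_j^2}{\sigma_jr_{j-1}^2}=n\,r_j^{1/4+9/8-3/2}=n\,r_j^{-1/8}.$$

The series $\sum_{j\le0}2^j$ and $\sum_{j\ge1}(\log_2r_j)^2r_j^{-1/8}$ converge to absolute constants. This proves the claim and the theorem. □

**Remark 3.6** The stages $j\le0$ use no covering and work for any $r_0>0$. Suppose that $A$ is monotone and $1$-Lipschitz, and that $x_0\in\Omega$ is within $r_0$ of the solution for the operator $u\mapsto Au+(u-x_0)/(4n)$. Start at stage $0$ with $A_1=A$. Claims 1, 2 and 4 then give a residual of at most $11r_0/n$ with $O(n)$ evaluations.

We turn to lower bounds. They use only affine operators, and remain valid if queries outside $\Omega$ are allowed.

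**Lemma 3.7** *For each $\kappa\in(0,1]$ there is $c_\kappa>0$ with the following property. Let $K\subset\Omega\cap B(x_0,r)$ be closed and convex, and suppose that $w_F(K)\ge\kappa r\sqrt m$ for some $m$-dimensional subspace $F$. Then*

$$R_N(\Omega)\ge\frac{\kappa^2r}{24(N+1)}\quad\text{whenever }N+1\le c_\kappa m.$$

*If $\Omega$ contains an $m$-dimensional cube of circumradius $r$, the hypothesis holds with $\kappa=\sqrt{2/\pi}$.*

*Proof* A cube of half-side $r/\sqrt m$ has Gaussian width $\sqrt{2/\pi}\,r\sqrt m$, which gives the last assertion.

For the first assertion, translate so that $x_0=0$. The function $f(z)=r^{-1}\sup_{u\in K}\langle z,u\rangle$ is $1$-Lipschitz on the unit sphere of $F$, and its mean is at least $\kappa$. By Lemma 2.7, for a suitable $c_\kappa$ there is a subspace $E\subset F$ of dimension $2N+2$ on whose unit sphere $f\ge\kappa/2$. The compact convex set $P_EK$ therefore contains $E\cap B(0,\kappa r/2)$.

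Put $a=\kappa r/(2\sqrt{N+1})$ and $\sigma=a^2/(2r^2)$. For orthonormal vectors $v_1,\dots,v_{N+1}\in E$, with $v_0=0$, define

$$3Ax=\sigma x-av_1+\sum_{i=1}^{N+1}\langle x,v_i-v_{i-1}\rangle v_i.$$

This operator is $1$-Lipschitz. It is monotone because, for real numbers $z_i$ with $z_0=0$,

$$\sum_{i=1}^{N+1}(z_i-z_{i-1})z_i=\tfrac12z_{N+1}^2+\tfrac12\sum_{i=1}^{N+1}(z_i-z_{i-1})^2.\tag{3.7}$$

Fix a deterministic method. When it produces $w_t$, choose a unit vector $v_t\in E$ orthogonal to $w_1,\dots,w_t$ and to $v_1,\dots,v_{t-1}$. This is possible for every $t\le N+1$. The value $Aw_t$ depends only on $v_1,\dots,v_t$, so all answers agree with the final operator.

Let $x=w_{N+1}$, and choose $u\in K$ with $P_Eu=a\sum_iv_i$. Put $z_i=\langle x-u,v_i\rangle$. Then $z_{N+1}=-a$ and

$$3Ax=\sigma x+\sum_{i=1}^{N+1}(z_i-z_{i-1})v_i.$$

With $h=\|x-u\|>0$, identity (3.7) gives

$$3\langle Ax,x-u\rangle\ge\sigma(h^2-rh)+a^2/2=\sigma(h^2-rh+r^2)\ge\sigma rh.$$

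Since $u\in\Omega$, we also have $\langle Ax,x-u\rangle\le\operatorname{res}_A(x)\,h$. Hence $\operatorname{res}_A(x)\ge\sigma r/3$, which is the required bound. □

**Theorem 3.8** *If $\varepsilon_n(\Omega)\asymp n^{-\theta}$ with $\theta>1/2$, then $R_N(\Omega)\asymp N^{-1-\theta}$.*

*Proof* The upper bound follows from Theorem 3.5. For the lower bound, choose $a,b>0$ with $ak^{-\theta}<\varepsilon_k(\Omega)<bk^{-\theta}$ for all $k\ge1$. The constants below depend only on $a,b,\theta$. Fix $n$ and put $r=bn^{-\theta}$.

**Claim 1.** *Some polytope $K\subset\Omega$ lies in a ball of radius $r$ and has Gaussian width at least $c_1r\sqrt n$.*

The set $\Omega$ contains $2^{2n}$ points at mutual distances greater than $a(2n)^{-\theta}$. It is covered by $2^n$ balls of radius $r$, so one ball contains $2^n$ of these points. Translate the center of that ball to $0$. Let $K$ be the convex hull of these $2^n$ points, and let $E$ be their span. Lemma 2.6 gives $w_E(K)\ge c_1r\sqrt n$, as claimed.

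Now let $\xi$ be standard Gaussian in $E$, and let $v(\xi)$ be the almost surely unique point of $K$ maximizing $\langle\xi,\cdot\rangle$. Put $S=\mathbb E[v(\xi)\xi^T]$, so that $\operatorname{tr}S=w_E(K)$. Denote the singular values of $S$ by $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Fix an integer $q\ge1$ with

$$\vartheta:=\frac{\theta q}{q+1}>\frac12.$$

**Claim 2.** *For $k\ge n$, we have $\lambda_k\le c_2r(n/k)^\vartheta k^{-1/2}$.*

We may assume that $\lambda_k>0$. By solving a Vandermonde system, choose $\gamma_0,\dots,\gamma_q$ such that $\sum_i\gamma_i(i/q)^l$ equals $1$ for $l=1$ and $0$ for the other $l\in\{0,\dots,q\}$. Put

$$\Gamma=\sum_i|\gamma_i|,\qquad t=(n/k)^{\theta/(q+1)},\qquad Y=t^{-1}\sum_{i=0}^q\gamma_iU_{ti/q}v(\xi).$$

By Lemma 2.8, $Y-S\xi$ has only Hermite components of degree $l>q$, and each is $v_l$ multiplied by a number of modulus at most $\Gamma t^q$. Since $\|v\|\le r$,

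$$\mathbb E\|Y-S\xi\|^2\le(\Gamma rt^q)^2.$$

By convexity, each $U_{ti/q}v$ takes its values in $K$. The set $K$ is covered by $2^k$ balls of radius $bk^{-\theta}=rt^{q+1}$. Hence the range of $Y$ is covered by $2^{(q+1)k}$ balls of radius $\Gamma rt^q$. By Markov's inequality, with probability at least $3/4$ the vector $S\xi$ lies in a fixed union of $2^{(q+1)k}$ balls of radius $\varrho=3\Gamma rt^q$.

The projection of $S\xi$ onto the span of the first $k$ left singular vectors has density at most $(2\pi\lambda_k^2)^{-k/2}$. A $k$-dimensional ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/k)^{k/2}$. Thus

$$\frac34\le2^{(q+1)k}\Big(\frac{e\varrho^2}{k\lambda_k^2}\Big)^{k/2}.$$

Since $t^q=(n/k)^\vartheta$, the claim follows.

**Claim 3.** *The hypothesis of Lemma 3.7 holds with $m\asymp n$ and with $\kappa$ independent of $n$.*

Because $\vartheta>1/2$, Claim 2 gives an integer $\Lambda$, independent of $n$, such that

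$$\sum_{k>\Lambda n}\lambda_k\le\tfrac12c_1r\sqrt n.$$

Let $F$ be spanned by the first $m=\min\{\Lambda n,\dim E\}$ left singular vectors. Then

$$w_F(K)\ge\mathbb E\langle P_F\xi,v(\xi)\rangle=\operatorname{tr}(P_FS)\ge\operatorname{tr}S-\sum_{k>m}\lambda_k\ge\tfrac12c_1r\sqrt n.$$

Since $w_F(K)\le r\sqrt m$, we have $c_1^2n/4\le m\le\Lambda n$. We may therefore take $\kappa=c_1/(2\sqrt\Lambda)$.

Finally, given $N$, take $n=\lceil4(N+1)/(c_\kappa c_1^2)\rceil$. Lemma 3.7 yields $R_N(\Omega)\ge c_3N^{-1-\theta}$. □

## 4 Examples

Since our results concern worst-case evaluation counts, the examples are analytical rather than numerical.

**Example 4.1** *For every $\beta>1/2$, we have $R_N(Q_\beta)\asymp N^{-\beta-1/2}$. In particular, $R_N(Q)\asymp N^{-3/2}$.*

The upper bound follows from Example 2.3 and Theorem 3.5. For the lower bound, $Q_\beta$ contains the cube $[-m^{-\beta},m^{-\beta}]^m$, whose circumradius is $m^{1/2-\beta}$. Apply Lemma 3.7 with $m=\lceil(N+1)/c_\kappa\rceil$.

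Together with (1.4), this also shows that $\varepsilon_n(Q_\beta)\asymp n^{1/2-\beta}$.

**Example 4.2** Let $H=L^2([0,1])$. On the unit ball, which is the feasible set of [5, Example 4.3], Theorem 3.5 and Lemma 3.7 recover the known rate $R_N\asymp N^{-1}$. Shape constraints improve this rate.

Let $\Omega_1$ consist of the nondecreasing functions with values in $[0,1]$. Then $\varepsilon_n(\Omega_1)=O(n^{-1})$ by [30, Theorem 2.7.5]. The step functions whose value on $((i-1)/m,i/m)$ belongs to $[(i-1)/m,i/m]$ form an $m$-dimensional cube in $\Omega_1$, of circumradius $1/(2m)$. Hence

$$R_N(\Omega_1)\asymp N^{-2}.$$

Let $\Omega_2$ consist of the convex functions with values in $[0,1]$. Then $\varepsilon_n(\Omega_2)\asymp n^{-2}$ by [31], and Theorem 3.8 gives

$$R_N(\Omega_2)\asymp N^{-3}.$$

**Example 4.3** *For $0<\theta<1/2$, the set*

$$\Omega=\Big\{u\in l_2:\sum_{i\ge1}(\log_2(i+1))^\theta|u_i|\le1\Big\}$$

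*satisfies $\varepsilon_n(\Omega)\asymp n^{-\theta}$ and $R_N(\Omega)=O((\ln N/N)^{3/2})$.*

The cube $Q_{\theta+1/2}$ has the same order of entropy and the slower rate $N^{-1-\theta}$. Thus the threshold in Theorem 3.8 cannot be lowered.

To prove the statement, note that $\Omega$ is the closed convex hull of the vectors $\pm e_i/(\log_2(i+1))^\theta$, where $(e_i)$ is the standard basis. These vectors form a set with entropy numbers of order $n^{-\theta}$. Lemma 2.9 gives the same order for $\Omega$.

For the rate, let $A$ be monotone and $1$-Lipschitz. Take $n$ large, and put $\delta=1/n$, $D=7\delta$ and $m=n^4$. Define centers in $E=\mathbb R^m$, with $P=M_0$ equal to the $l_1$ unit ball. Lemma 3.3(i) gives

$$W(P)\le e^{n/2}(2m)^n.\tag{4.1}$$

Maintain a list $i_1,\dots,i_b$ of distinct indices, initially empty, and write $\iota z=\sum_{l\le b}z_le_{i_l}$ for $z\in\mathbb R^m$. Each $M_k$ will be cut out of $P$ by conditions on the first $b$ coordinates, and will satisfy $\iota M_k\subset\Omega$. By symmetry, the other coordinates of $c(M_k)$ vanish.

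At $w_k=\iota c(M_k)$, compute $y_k,d_k$ as in (3.1) with $G=A$. If $d_k=0$, then $y_k$ is a solution. Otherwise put $g_k=-d_k/\|d_k\|$ and append to the list all new indices $i$ with $|(g_k)_i|>\delta$. There are at most $n^2$ of them. With the updated $\iota$, for which still $w_k=\iota c(M_k)$, set

$$M_{k+1}=\{z\in M_k:\iota z\in\Omega,\ \langle g_k,\iota z-w_k\rangle\ge6\delta\}.$$

Since $\|\iota^*g_k\|\le1$, Lemma 3.2 gives $Z(M_{k+1})\le\frac34Z(M_k)$. By (3.4) and (4.1), the set becomes empty after $O(n\ln n)$ iterations. In particular, for large $n$ the list never exceeds $m$ entries.

No $u\in\Omega$ can satisfy $\langle d_k,y_k-u\rangle\ge D^2/2$ for every $k$. Indeed, Lemma 3.1(ii) would then give $\langle g_k,u-w_k\rangle\ge7\delta$. Deleting the coordinates of $u$ that are unlisted after iteration $k$ keeps the point in $\Omega$, and changes this product by at most $\delta\|u\|_1\le\delta$. The vector $(u_{i_1},\dots,u_{i_b},0,\dots,0)$ formed from the final list would thus belong to every $M_k$, a contradiction.

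By the minimax theorem, there are convex weights $\mu_k$ with $\sum_k\mu_k\langle d_k,y_k-u\rangle\le D^2/2$ on $\Omega$. Put $x_0=\sum_k\mu_ky_k$. Lemma 3.1(i) and monotonicity give

$$\langle Au,x_0-u\rangle\le2D^2,\quad\forall u\in\Omega.$$

If $p_0$ is the solution for $u\mapsto Au+(u-x_0)/(4n)$, then

$$\|x_0-p_0\|^2\le4n\langle Ap_0,x_0-p_0\rangle\le8nD^2=392/n.$$

Remark 3.6 now gives a residual $O(n^{-3/2})$, with $O(n\ln n)$ evaluations in total. This proves the statement.

## 5 Conclusion

For monotone Lipschitz variational inequalities on any bounded closed convex set, $O(n)$ projection and contraction steps suffice to replace the diameter in the usual residual bound by the $n$th entropy number. The bound is optimal among deterministic methods when the entropy numbers have order $n^{-\theta}$ with $\theta>1/2$, and on every cube $Q_\beta$. On the cube of [5], it lowers the number of evaluations from order $\eta^{-1}$ to the exact order $\eta^{-2/3}$.

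We have not proved lower bounds for randomized methods, nor a converse for all sets at $\theta=1/2$. It also remains to be seen whether the rate on the Hilbert cube can be reached with inexpensive iterations.
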